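# The asymptotic bias of marginal moment matching for underreported endemic-epidemic models near the epidemic threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bracher and Held (2021) fit endemic-epidemic models to underreported counts using the likelihood of a fully observed process with the same first two moments. Their simulations suggest that this removes the bias due to underreporting when the reporting probability $\pi$ is known. We show that this finding cannot be strengthened to a consistency theorem. We consider second-order stationary models with time-constant parameters and an endemic parameter above an explicit bound, and let the effective reproductive number approach one. The overdispersion is held at a fixed fraction $\omega$ of its upper limit. For every $\pi<1$ the estimator is inconsistent close to the threshold, although mean counts diverge. Two further limits give the bias explicitly. For a large endemic parameter, a fraction $2\omega/(1+\omega)$ of the naïve bias in the mean serial interval remains. As $\pi\to0$, the sign of an explicit constant separates two regimes. In one, the serial interval and the share of endemic cases are overestimated by a factor of order $\pi^{-1/4}$. In the other, the fit lies on the boundary of the parameter space. Poisson and gamma quasi-likelihoods also give biased estimating equations near the threshold, whereas least squares does not.

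## 1 Introduction

Surveillance systems record only some of the infections in a population. The missing cases lower the level of an incidence series and also weaken its serial dependence. This matters for the endemic-epidemic (EE) models of Held et al. (2005), in which serial dependence determines the effective reproductive number and the mean serial interval.

The likelihood of an underreported EE model is hard to compute. Bracher and Held (2021) observed that such a model has the same mean and autocovariances as a fully observed EE model with other parameters. Following an idea of Staudenmayer and Buonaccorsi (2005) for Gaussian autoregressions, they proposed to maximize the likelihood of the latter. They concluded from simulations that the method avoids bias if the reporting probability is correct. They also noticed that the approximation deteriorates for low reporting probabilities and near the limit of second-order stationarity. Slater and Bebeziqi (2025) have since derived moment formulas for the effect of ignoring underreporting in Poisson autoregressions. They and Fingold and Slater (2026) also developed Bayesian alternatives. To our knowledge, the large-sample behaviour of the moment matching estimator itself has not been determined.

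Consistency theorems for count quasi-likelihoods (Ahmad and Francq, 2016; Aknouche et al., 2018) do not apply. They require the correct conditional mean, and moment matching supplies only the best linear predictor. The same gap is known for weak GARCH models (Drost and Nijman, 1993; Meddahi and Renault, 2004). Our approach is related to the analysis of misspecified ARCH filters near a diffusion limit (Nelson and Foster, 1994; Jensen and Lange, 2009). Fully observed Poisson autoregressions near the threshold were studied by Barreto-Souza and Chan (2021).

We construct a family of models, with reproductive number close to one and a sufficiently large endemic parameter, for which the limit of the estimator can be computed. On this family we prove inconsistency for every reporting probability below one, and a lower bound on the error of the likelihood approximation. We then find the leading term of the bias under weak attenuation and under severe underreporting. A consistent estimator exists throughout, so all of this bias is due to the method.

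Section 2 introduces the model and the family of examples. Section 3 states the results and Section 4 discusses their scope. Proofs are given in Appendices A–D.

## 2 Methodology

### 2.1 Model definition

The latent counts $X_t$ and reported counts $\tilde X_t$ follow

$$
X_t\mid \mathbf X_{<t}\sim\text{NegBin}(\lambda_t,\psi),\qquad
\lambda_t=\nu+\phi X_{t-1}+\kappa\lambda_{t-1},\qquad
\tilde X_t\mid X_t\overset{\text{ind}}{\sim}\text{Bin}(X_t,\pi).\tag{1}
$$

The conditional variance of $X_t$ is $\lambda_t+\psi\lambda_t^2$, and $\psi=0$ denotes the Poisson case. The probability $\pi\in(0,1)$ is known. Write $\theta=(\nu,\phi,\kappa,\psi)$ and

$$
\xi=\phi+\kappa,\qquad \omega=\frac{\psi\phi^2}{1-\xi^2},\qquad s=\frac{1-\pi}{\pi}.
$$

If $\xi<1$ and $\omega<1$, there is a stationary ergodic solution with finite variance (Zhu, 2011; Christou and Fokianos, 2014). We always use this solution. Its mean and innovation variance are

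$$
\mu=\frac{\nu}{1-\xi},\qquad v=\operatorname{Var}(X_t-\lambda_t)=\frac{\mu+\psi\mu^2}{1-\omega}.\tag{2}
$$

The effective reproductive number is $R=\phi/(1-\kappa)$ and the mean serial interval is $S=1/(1-\kappa)$. The *endemic share* $1-R=(1-\xi)S$ is the proportion of cases not attributed to earlier cases.

### 2.2 Second-order equivalent models

Bracher and Held (2021, Section 2.4) show that a fully observed EE process $\{Y_t\}$ with non-negative parameters $\vartheta=(\nu_Y,\phi_Y,\kappa_Y,\psi_Y)$ has the same mean and autocovariances as $\{\tilde X_t\}$. We attach a subscript $Y$ to all quantities computed from $\vartheta$.

The process $\tilde X_t-\xi\tilde X_{t-1}$ has the covariances of a first-order moving average. Comparing its spectral density at the two extreme frequencies, the matching conditions become

$$
\nu_Y=\pi\nu,\qquad \xi_Y=\xi,\qquad
v_Y(1\pm\kappa_Y)^2=\pi^2v(1\pm\kappa)^2+\pi(1-\pi)\mu(1\pm\xi)^2.\tag{3}
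$$

They define a continuous map $\vartheta=\mathsf m(\theta)$. Given a compact interval $I\subset(0,\infty)$, put

$$
\begin{aligned}
\Theta&=\{\theta:\ \nu\in I,\ \ \phi,\kappa,\psi\ge0,\ \ \xi^2+\psi\phi^2<1\},\\
\mathcal Y&=\{\vartheta:\ \nu_Y/\pi\in I,\ \ \phi_Y,\psi_Y\ge0,\ \ 0\le\kappa_Y<1,\ \ \xi_Y^2+\psi_Y\phi_Y^2\le1\}.
\end{aligned}
$$

Let $\mathcal M$ be the closure of $\mathsf m(\Theta)$ in $\mathcal Y$.

We also need the inverse map. Call $\vartheta\in\mathcal Y$ *regular* if $\phi_Y>0$ and $\xi_Y<1$. For regular $\vartheta$ define

$$
u=\frac{(1-\pi)(1-\omega_Y)}{1+\psi_Y\mu_Y},\qquad N=(1-\kappa_Y)^2-u(1-\xi_Y)^2>0.\tag{4}
$$

If $\vartheta=\mathsf m(\theta)$, then $u=\pi(1-\pi)\mu/v_Y$. With $c=\pi^2v/v_Y$, the last two equations in (3) read $c(1-\kappa)^2=N$ and $c\kappa=\kappa_Y-u\xi_Y$. Hence

$$
S(S-1)=\frac{\kappa_Y-u\xi_Y}{N},\qquad \frac v\mu=\frac{sNS^2}{u}.\tag{5}
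$$

The constraints $\kappa\ge0$ and $\psi\ge0$ therefore become

$$
\kappa_Y\ge u\xi_Y,\qquad sNS^2\ge u.\tag{6}
$$

Conversely, suppose that $\vartheta$ is regular, $\omega_Y<1$ and (6) holds. Then (5) gives $\kappa\in[0,\xi_Y)$ and $v\ge\mu$, and (2) gives a point $\theta\in\Theta$ with $\mathsf m(\theta)=\vartheta$. Points with $\omega_Y=1$ have $u=0$ and are limits of points with smaller $\psi_Y$.

Thus every regular point of $\mathcal M$ satisfies (6), and every regular point satisfying (6) strictly is interior to $\mathcal M$ relative to $\mathcal Y$. The first equation in (5) defines a continuous function $S(\vartheta)\ge1$ on the regular points of $\mathcal M$.

### 2.3 Processes near the epidemic threshold

Fix $\pi,\omega\in(0,1)$, $\kappa\in[0,1)$ and

$$
\nu>(1-\kappa)^2\,\frac{1+\omega}{1-\omega}.\tag{7}
$$

For $R\in(0,1)$, the data are generated by (1) with

$$
\phi=R(1-\kappa),\qquad \psi=\omega(1-\xi^2)/\phi^2.\tag{8}
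$$

We take $I$ to be any compact interval in $(0,\infty)$ that contains $[\nu/2,2\nu]$ and does not depend on $R$. **These assumptions apply to all results below.**

Every member of this family is second-order stationary. As $R\uparrow1$, the mean reported count diverges and $\psi\to0$. Condition (7) supplies the inverse moments used in the proofs.

## 3 Inference

### 3.1 The estimator and its large-sample limit

Let $\ell_T(\vartheta)$ be the log-likelihood of the fully observed model at the data $\tilde X_1,\dots,\tilde X_T$. Its conditional means satisfy

$$
\lambda_{Y,t}=\nu_Y+\phi_Y\tilde X_{t-1}+\kappa_Y\lambda_{Y,t-1}.
$$

The initial value may be fixed, or estimated within a compact subset of $(0,\infty)$. The *moment matching estimator* $\hat\theta_T$ maximizes $\ell_T(\mathsf m(\theta))$ over $\Theta$. We allow an error $o(T)$, so the supremum need not be attained. The *naïve estimator* maximizes $\ell_T$ over $\mathcal Y$ and reports $1/(1-\kappa_Y)$ as the mean serial interval.

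Using the stationary version of $\lambda_{Y,t}$, define the loss and expected loss

$$
q(x,m,\psi_Y)=-2\log\frac{\text{NegBin}(x;m,\psi_Y)}{\text{Pois}(x;x)},\qquad
Q(\vartheta)=\mathrm E\,q(\tilde X_t,\lambda_{Y,t},\psi_Y).
$$

Minimizers of $Q$ over $\mathcal M$ are called *pseudo-true values*, as is usual for misspecified likelihoods (White, 1982).

**Lemma 1.** *The function $Q$ attains its minimum on $\mathcal M$ and on $\mathcal Y$. Almost surely, the distance from $\mathsf m(\hat\theta_T)$ to the set of pseudo-true values tends to zero. The same holds for the naïve estimator and the minimizers over $\mathcal Y$.*

### 3.2 Inconsistency and the error of the likelihood approximation

Let $\vartheta^0=\mathsf m(\theta)$ be the matched value of the true parameter.

**Theorem 1.** *Under (7) and (8) there are $\delta>0$ and $R_0<1$ such that the following hold for all $R\in(R_0,1)$.*

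*(i) Every pseudo-true value has $\kappa_Y\ge\kappa_Y^0+\delta$. Consequently $\liminf_{T}\|\hat\theta_T-\theta\|>0$ almost surely.*

*(ii) Let $P_T$ be the law of $(\tilde X_1,\dots,\tilde X_T)$, and $P_T^Y$ the law of the matched process with any fixed initial value. Their Kullback–Leibler divergence satisfies*

$$
\liminf_{T\to\infty}T^{-1}\,\mathrm{KL}(P_T\,\|\,P_T^Y)\ge\delta.
$$

Since $\delta$ does not depend on $R$, neither error vanishes as the counts grow.

The cause is a difference in weighting. Transmission noise has variance $\lambda_t+\psi\lambda_t^2$, while reporting noise has variance proportional to $\lambda_t$. Reporting noise is therefore relatively strong when incidence is low. The likelihood gives much weight to these periods, whereas the marginal moments in (3) emphasize periods of high incidence.

### 3.3 Bias under weak attenuation

For $R$ close to one, all pseudo-true values $\vartheta$ are regular (Lemma 4). Let $(\bar S,\bar r)$ be any limit point, as $R\uparrow1$, of

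$$
\left(S(\vartheta),\ \frac{(1-\xi_Y)S(\vartheta)}{1-R}\right).
$$

Thus $\bar S$ is the limiting estimate of the mean serial interval, and $\bar r$ is the limiting ratio of the estimated to the true endemic share. Define $\bar S_{\text{naive}}$ analogously. The next two theorems hold for every choice of these limit points. Limits are taken first in $T$, then in $R$, and then in $\nu$ or $\pi$.

**Theorem 2.** *Fix $\kappa,\pi,\omega$, let $\nu\to\infty$ and put*

$$
\varepsilon=\frac{(1-\pi)(1-\kappa)^2}{\pi\nu(1+\kappa)}.
$$

*Then*

$$
\frac{\bar S}{S}=1+\varepsilon+o(\varepsilon),\qquad
\frac{\bar S_{\text{naive}}}{S}=1+\frac{1+\omega}{2\omega}\,\varepsilon+o(\varepsilon),\qquad
\bar r=1+(3+2\omega)\varepsilon+o(\varepsilon).
$$

Moment matching thus leaves the order of the bias unchanged. It retains the fraction $2\omega/(1+\omega)$ of the naïve bias in the serial interval, whatever the reporting probability. This fraction tends to one at the limit of second-order stationarity. The last expansion shows that $R$ is still underestimated. The size of the bias is governed by $\pi\nu$, which can be small even when the mean reported count is large.

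### 3.4 Bias under severe underreporting

Put

$$
b=(1-\kappa)^2+2\omega\nu,\qquad
\chi=\frac{\omega\{2\nu(1-2\omega)-3(1-\kappa)^2\}}{2(1+\omega)\{2\nu+(1-\kappa)^2\}}.
$$

**Theorem 3.** *Fix $\nu,\kappa,\omega$ satisfying (7) and let $\pi\to0$. Then $\bar S_{\text{naive}}\sim(b\pi)^{-1/2}$.*

*(i) If $\chi>0$, then*

$$
\bar S\sim\chi^{1/2}(b\pi)^{-1/4},\qquad \bar r\sim(1+\omega)\,\bar S/S.
$$

*(ii) If $\chi<0$, then for small $\pi$ and $R$ close enough to one, every pseudo-true value has equality in one of the constraints (6). Moreover,*

$$
\bar S\to\max(1,b^{-1/2}).
$$

In case (i) the relative errors are unbounded, and moment matching removes half of the naïve serial interval bias on the logarithmic scale. This case occurs for every $\omega<1/2$ if $\nu$ is large enough.

Case (ii) covers all $\omega\ge1/2$. If also $b\ge1$, the limiting estimate is one time step regardless of the true serial interval. For example, $\nu=15$, $\kappa=0.9$ and $\omega=0.6$ give $S=10$ and $\bar S\to1$.

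### 3.5 Other quasi-likelihoods

One might try to keep the matching equations and use a Poisson quasi-likelihood instead. More generally, consider the expected estimating function

$$
G_w=\mathrm E\left[w(\psi\lambda_{Y,t}/\pi)\,(\tilde X_t-\lambda_{Y,t})\,\frac{\partial\lambda_{Y,t}}{\partial\kappa_Y}\right]_{\vartheta=\vartheta^0},
$$

where the derivative is taken at fixed $\nu_Y$ and $\xi_Y$. Up to constant factors, the weights $w(y)=1$, $1/y$ and $1/y^2$ give least squares, the Poisson quasi-likelihood and the gamma quasi-likelihood. An unbiased estimating equation requires $G_w=0$.

**Theorem 4.** *Assume (7) and (8). Let $w$ be positive, continuous and non-increasing on $(0,\infty)$, with $w(y)=O(y^{-2})$ as $y\to0$. If $w$ is constant, then $G_w=0$ for every $R$. Otherwise $\psi G_w$ has a strictly positive limit as $R\uparrow1$.*

Within this class, only least squares is compatible with moment matching. Its consistency for weak ARMA models is classical (Francq and Zakoïan, 1998).

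A consistent estimator can also be obtained directly whenever $\phi>0$. The sample mean and autocovariances converge by ergodicity. The ratio of the autocovariances at lags two and one is $\xi$. The variance and first autocovariance of $\tilde X_t-\xi\tilde X_{t-1}$ then give $v_Y$ and $\kappa_Y$, and (5) recovers $\theta$. Each step is continuous, with negative estimates truncated at zero. Slater and Bebeziqi (2025) use the same reasoning in the first-order Poisson model.

## 4 Discussion

The second-order equivalence of Bracher and Held (2021) is exact and identifies the parameters when $\pi$ is known and $\phi>0$. The bias arises when it is combined with a criterion that downweights high counts. Theorem 2 shows how much of the bias this combination leaves in place, and Theorem 3 rules out any uniform bound on its relative error.

These results are compatible with the original simulations. Their main design has $\phi=0.4$, $\kappa=0.3$ and $\psi=0.1$, so that $\omega\approx0.03$ and $2\omega/(1+\omega)\approx0.06$. This comparison is only indicative, because that design has $R=0.57$.

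Our results are asymptotic and give no numerical value for $R_0$. The errors in $R$ are relative to $1-R$, and the absolute errors vanish at the threshold. The constant $\chi$ is below $0.06$, so the divergence in Theorem 3(i) is pronounced only for very small $\pi$. We have not treated seasonality or temporal aggregation, and make no claim about the rotavirus analysis in the original article. For applications with constant parameters, the results suggest reporting the fitted $\omega$ and comparing the fit with one based on sample moments.

## Appendix A. The expected loss

Stirling's formula has a decreasing remainder between $0$ and $1/(12z)$ at argument $z$. Applying it at $m=x$, and then integrating the derivative of $q$ in $m$, gives

$$
q(x,m,\psi_Y)=\log(1+\psi_Yx)+d(x,m)+\varrho,\qquad 0\le\varrho\le\psi_Y/6,\tag{A1}
$$

where

$$
0\le d(x,m)=2\int_m^x\frac{x-y}{y(1+\psi_Yy)}\,dy\le\frac{2(x-m)^2}{m}.\tag{A2}
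$$

The upper bound follows by setting $\psi_Y=0$ and using $\log z\le z-1$. The function $d(x,m)$ increases as $m$ moves away from $x$ in either direction.

**Proof of Lemma 1.** We have $q\ge0$, and $q(1,m,\psi_Y)\to\infty$ as $\max(m,\psi_Y)\to\infty$. Moreover $\Pr(\tilde X_t=1)>0$ and $\lambda_{Y,t}\ge\pi(\min I)\sum_{j=0}^{t-2}\kappa_Y^j$. Hence for each $K$ there is a compact subset of $\mathcal Y$ outside which $Q>K$. By the ergodic theorem it can be chosen so that, almost surely for large $T$, the average sample loss also exceeds $K$ outside it.

On this compact set $\kappa_Y$ is bounded away from one and $\lambda_{Y,t}$ away from zero. Since $|\partial q/\partial m|\le2(1+x/m)$, the initial value changes the total loss by at most an integrable random variable that does not depend on $T$. By (A1), (A2) and $\mathrm E\tilde X_t^2<\infty$, the stationary loss has an integrable envelope. It is also continuous in $\vartheta$. Its ergodic averages therefore converge uniformly to the continuous function $Q$ (Ranga Rao, 1962), and the assertions follow. ∎

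## Appendix B. Limits near the threshold

In Appendices B and C, limits are along a sequence $R\uparrow1$, so that $\psi\to0$. The letters $K$ and $c$ denote positive constants independent of $R$. Put

$$
a=\frac{2\nu}{(1-\kappa)^2},\qquad \alpha=1+\frac1\omega,\qquad g_0=\frac{(1-\kappa)^2}{2\omega}.
$$

Then $(1-\xi)/\psi\to g_0$, and (7) is equivalent to

$$
2/a+2/\alpha<1.\tag{B1}
$$

Let $W=\Gamma_a/\Gamma_\alpha$ be a ratio of independent standard gamma variables with the indicated shapes. Its density is proportional to $y^{a-1}(1+y)^{-a-\alpha}$, the stationary law of a Pearson diffusion (Forman and Sørensen, 2008). We use the moments

$$
n=\mathrm EW=a\omega,\qquad n^+=\frac{\mathrm EW^2}{\mathrm EW}=\frac{n+\omega}{1-\omega},\qquad \mathrm EW^{-1}=\frac{1+\omega}{n-\omega}.\tag{B2}
$$

Write $x_t=\tilde X_t$, $e_t=X_t-\lambda_t$, $\zeta_t=x_t-\pi X_t$ and $W_t=\psi\lambda_t$. Given the past, $X_t$ is Poisson with mean $\lambda_tZ$, where $Z$ is gamma with mean one and variance $\psi$. Also $\lambda_t\ge\nu$. For each $j>0$ and small $\psi$, this gives

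$$
\mathrm E(|e_t|^j+|\zeta_t|^j\mid\lambda_t)\le K(\lambda_t+\psi\lambda_t^2)^{j/2},\qquad
\mathrm E\{(1+x_t)^{-j}\mid\lambda_t\}\le K\lambda_t^{-j}.\tag{B3}
$$

The first bound uses the central moments of the gamma, Poisson and binomial laws. For the second, a Poisson variable $P$ with mean $y$ satisfies $\mathrm E(1+P)^{-j}\le j!\,y^{-j}$ for integer $j$, and $\mathrm EZ^{-j}$ is bounded. Jensen's inequality covers other $j$.

### B.1 The stationary law

**Lemma 2.** *We have $W_t\Rightarrow W$, and $\limsup\mathrm EW_t^j<\infty$ for $-a<j<\alpha$.*

**Proof.** Condition on $\lambda_t=y$ and put $\eta=1/y+\psi$. The relative increment $\Delta=\lambda_{t+1}/y-1$ has mean $\nu/y-(1-\xi)$, variance $\phi^2\eta$ and sixth moment $O(\eta^3)$. By (B3) and $\lambda_{t+1}\ge c(1+x_t)$, each positive or negative moment of $1+\Delta$ is bounded. Taylor's formula, with Cauchy–Schwarz for the third-order remainder, gives

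$$
\mathrm E\{(1+\Delta)^j-1\mid y\}=\frac{j(1-\kappa)^2}{2}\left\{\frac{a+j-1}{y}-(\alpha-j)\psi\right\}+o(\eta)\qquad(\eta\to0).\tag{B4}
$$

*Positive moments.* Let $1<j<\alpha$. By (B4) for large $y$, and by (B3) otherwise,

$$
\mathrm E(\lambda_{t+1}^j\mid y)-y^j\le-c\psi y^j+Ky^{j-1}.
$$

Young's inequality yields $\mathrm E(W_{t+1}^j\mid W_t)\le(1-c\psi)W_t^j+K\psi$ with new constants. Iterating and using Jensen's inequality gives, for every $L$,

$$
\mathrm E\min(W_t^j,L)\le\mathrm E\min\{(1-c\psi)^tW_0^j+K/c,\ L\}.
$$

By stationarity, letting $t\to\infty$ and then $L\to\infty$ shows that $\mathrm EW_t^j\le K/c$.

*Negative moments.* Let $1-a<j<0$ and $V(y)=\max(y,L)^j\le y^j$. If $L$ is large enough, (B4) gives

$$
\mathrm E\{V(\lambda_{t+1})\mid y\}-V(y)\le-cy^{j-1}+K\psi y^j
$$

for $y\ge L$. For $\nu\le y<L$, the function $V$ is at its maximum and $\Pr(\lambda_{t+1}\ge2L\mid y)$ is bounded below. The inequality therefore holds there too, with a smaller $c$. Taking stationary expectations gives

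$$
c\,\mathrm EW_t^{j-1}\le K\,\mathrm EW_t^j\le K(\mathrm EW_t^{j-1})^{j/(j-1)}.
$$

Since $0<j/(j-1)<1$, this bounds $\mathrm EW_t^{j-1}$. The remaining exponents follow from Jensen's inequality.

*The limit.* The laws of $W_t$ are tight in $(0,\infty)$. The increment $W_{t+1}-W_t$ has conditional mean $\psi\nu-(1-\xi)W_t$ and conditional variance $\psi\phi^2W_t(1+W_t)$. For $2<j<\min(3,\alpha)$, its $j$th absolute moment is $O(\psi^{j/2})=o(\psi)$. Expand $\mathrm E\{F(W_{t+1})-F(W_t)\}=0$ for $F\in C_c^\infty(0,\infty)$. Any weak limit $W'$ then satisfies, with $f=F'$,

$$
\mathrm E\left\{(\nu-g_0W')f(W')+\tfrac12(1-\kappa)^2W'(1+W')f'(W')\right\}=0.\tag{B5}
$$

Integrating this distributional equation shows that $W'$ has a smooth density $\rho$ for which

$$
\{y(1+y)\rho(y)\}'-\{a-(\alpha-1)y\}\rho(y)
$$

is constant. The derivative of $\rho(y)/\{y^{a-1}(1+y)^{-a-\alpha}\}$ is this constant times $y^{-a}(1+y)^{a+\alpha-1}$. The latter is non-integrable at both endpoints, so $\rho\ge0$ forces the constant to vanish. Thus $W'$ has the law of $W$. ∎

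### B.2 The prediction errors

Suppose that $\psi\lambda_t\to y\in(0,\infty)$. By the gamma, Poisson and binomial central limit theorems, the conditional law of $\sqrt\psi(e_t,\zeta_t)$ converges to that of independent centred normals with variances $y(1+y)$ and $\pi(1-\pi)y$. Also $W_{t+1}-W_t\to0$ in probability. Successive conditioning in characteristic functions gives the following.

**(CLT)** Any fixed finite stretch of $\sqrt\psi(e_t,\zeta_t)$ converges jointly with $W_t$. Given $W$, the limits are independent centred normals with variances $W(1+W)$ and $\pi(1-\pi)W$.

For $\vartheta\in\mathcal Y$, write

$$
m_t=\lambda_{Y,t},\qquad M_t=\psi m_t/\pi,\qquad D_t=\sqrt\psi\,(x_t-m_t).
$$

For $0\le l<1$, put

$$
A(l)=1+\frac{(l-\kappa)^2}{1-l^2},\qquad B(l)=\frac2{1+l},\qquad h_l(y)=\pi A(l)(1+y)+(1-\pi)B(l).
$$

**Lemma 3.** *Suppose that $\kappa_Y\to l<1$ and $(1-\xi_Y)/\sqrt\psi\to\beta<\infty$. Then $(M_t,\psi x_t/\pi,D_t)\Rightarrow(W,W,D)$, where*

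$$
D\mid W\sim\mathrm N\left(\frac{\beta\pi W}{1-l},\ \pi Wh_l(W)\right).
$$

*Eventually $M_t$ and $D_t$ are bounded in $L^j$ for each $j<\alpha$, and $1/M_t$ is bounded in $L^j$ for each $j<a$.*

**Proof.** Let $\bar x_t=(1-\kappa_Y)\sum_{i\ge1}\kappa_Y^{i-1}x_{t-i}$. Then

$$
m_t=\bar x_t+\frac{\nu_Y-(1-\xi_Y)\bar x_t}{1-\kappa_Y},\qquad
x_t-\bar x_t=\sum_{i\ge0}\kappa_Y^i(x_{t-i}-x_{t-i-1}),\tag{B6}
$$

and

$$
x_t-x_{t-1}=\pi\{\nu-(1-\xi)\lambda_{t-1}\}+\pi\{e_t-(1-\phi)e_{t-1}\}+\zeta_t-\zeta_{t-1}.\tag{B7}
$$

Let $1\le j<\alpha$. By Lemma 2 and (B3), the first term in (B7), $\sqrt\psi e_t$ and $\sqrt\psi\zeta_t$ are all bounded in $L^j$. Since $1-\phi\to\kappa$, the variable $\sqrt\psi(x_t-\bar x_t)$ differs by $o(1)$ in $L^j$ from

$$
\pi\sqrt\psi\Big\{e_t+(l-\kappa)\sum_{i\ge1}l^{i-1}e_{t-i}\Big\}+\sqrt\psi\Big\{\zeta_t-(1-l)\sum_{i\ge1}l^{i-1}\zeta_{t-i}\Big\}.\tag{B8}
$$

The squared coefficients in the two braces sum to $A(l)$ and $B(l)$. Truncating the geometric sums, and applying (CLT) and (B6), proves the convergence. The same formulas give the positive moment bounds. Finally $m_t\ge\nu_Y+\phi_Yx_{t-1}\ge c(1+x_{t-1})$, so (B3) and Lemma 2 give the inverse moment bounds. ∎

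By (B1) and Hölder's inequality, products of at most two factors $D$ and at most two factors $1/M$, at any time indices, are uniformly integrable.

## Appendix C. The pseudo-true values

### C.1 The limiting criterion

On $[0,1)\times[0,\infty)$ define

$$
C(l,p)=\mathrm E\left\{\log(1+pW)+\frac{h_l(W)}{1+pW}\right\}.
$$

This function is continuous and diverges as $l\to1$ or $p\to\infty$, so it has minimizers. We do not need uniqueness. With the increasing function $J(l)=l/(1-l)^2$, differentiation gives

$$
\partial_lh_l(y)=\frac{2\pi}{(1+l)^2}\left[(1-\kappa)^2\{J(l)-J(\kappa)\}(1+y)-s\right]\tag{C1}
$$

and

$$
\partial_pC=\mathrm E\,\frac{\{p-\pi A(l)\}W^2-\{h_l(0)-1\}W}{(1+pW)^2}.
$$

Since $h_l(0)>1$, every minimizer has $l>\kappa$ and $p>\pi A(l)\ge\pi$. It therefore satisfies

$$
(1-\kappa)^2\{J(l)-J(\kappa)\}=\frac{s}{1+n_p},\qquad n_p=\frac{\mathrm E\{W/(1+pW)\}}{\mathrm E\{1/(1+pW)\}},\tag{C2}
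$$

$$
p=\pi A(l)+\{h_l(0)-1\}\,\frac{\mathrm E\{W/(1+pW)^2\}}{\mathrm E\{W^2/(1+pW)^2\}}.\tag{C3}
$$

Call a sequence in $\mathcal Y$ *asymptotically optimal* if $\limsup Q(\vartheta)\le\min C$.

**Lemma 4.** *Minimizers of $Q$ over $\mathcal M$ or $\mathcal Y$ are asymptotically optimal. Every asymptotically optimal sequence has a subsequence along which $1-\xi_Y=o(\sqrt\psi)$ and $(\kappa_Y,\pi\psi_Y/\psi)$ converges to a minimizer of $C$. In particular, its terms are eventually regular.*

**Proof.** Assume the conditions of Lemma 3 and $\pi\psi_Y/\psi\to p<\infty$. By (A1) and (A2), the loss converges in law to $\log(1+pW)+D^2/\{\pi W(1+pW)\}$. It is bounded by the uniformly integrable variable $\psi_Yx_t+2D_t^2/(\pi M_t)+\psi_Y/6$. Hence

$$
Q(\vartheta)\to C(l,p)+\frac{\pi\beta^2}{(1-l)^2}\,\mathrm E\frac{W}{1+pW}.\tag{C4}
$$

For a minimizer $(l,p)$ of $C$, take $\nu_Y=\pi\nu$, $\kappa_Y=l$ and $\psi_Y=p\psi/\pi$, and choose $\phi_Y$ so that $\omega_Y=1$. This point has $u=0$ and satisfies (6) strictly, so it lies in $\mathcal M$. It has $1-\xi_Y=O(\psi)$, and (C4) proves the first assertion.

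Now take any asymptotically optimal sequence. We show that (C4) applies along a subsequence.

*Step 1.* The expectation of $\log(1+\psi_Yx_t)$ is bounded, and $\psi x_t\Rightarrow\pi W>0$. Thus $\psi_Y/\psi$ is bounded, and we may assume $\pi\psi_Y/\psi\to p$.

*Step 2.* The expectation of $d(x_t,m_t)$ is bounded. For fixed $L$, both variables $d(x_t,x_t\pm L/\sqrt\psi)$ converge in law to $L^2/\{\pi W(1+pW)\}$. Monotonicity of $d$ and Markov's inequality show that $D_t$ is tight. In particular $M_t-W_t\to0$ in probability.

*Step 3.* The recursion for $m_t$ gives

$$
D_{t+1}-D_t=\sqrt\psi(x_{t+1}-x_t)-\sqrt\psi\,\nu_Y+\frac{1-\xi_Y}{\sqrt\psi}\,\pi M_t-\phi_YD_t.\tag{C5}
$$

All terms other than the one involving $M_t$ are tight, and $M_t\Rightarrow W>0$. We may therefore assume $(1-\xi_Y)/\sqrt\psi\to\beta<\infty$.

*Step 4.* Suppose that $\kappa_Y\to1$. Then $\phi_Y\to0$, and for fixed $r$, summing (C5) gives

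$$
D_{t+r}-D_t=\sqrt\psi(x_{t+r}-x_t)+r\beta\pi W_t+o_P(1).
$$

By (B7) and (CLT), the limit is conditionally normal with variance at least $(r-1)\pi^2(1-\kappa)^2W$. Its probability of lying in any fixed interval tends to zero as $r\to\infty$. But Step 2 and stationarity make $D_{t+r}-D_t$ tight uniformly in $r$, a contradiction.

We may thus assume $\kappa_Y\to l<1$, and (C4) applies. Asymptotic optimality forces $\beta=0$ and $C(l,p)=\min C$. Eventually $\phi_Y>0$ and $\psi_Y>0$, which implies $\xi_Y<1$. ∎

### C.2 The drift parameters

The correction (4) also depends on

$$
z=(\nu',g)^\top,\qquad \nu'=\nu_Y/\pi,\qquad g=(1-\xi_Y)/\psi,
$$

which $C$ does not determine. Given a minimizer $(l,p)$ of $C$, let $z_*=(\nu_*,g_*)^\top$ solve

$$
\mathrm E\left\{(\nu_*-g_*W)f(W)+\frac{(1-l)^2}{2\pi}Wh_l(W)f'(W)\right\}=0
\quad\text{for } f\in\operatorname{span}\left\{\frac1y,\frac1{1+py}\right\}.\tag{C6}
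$$

The components of $\mathbf f(y)=(1,-y)^\top/\{y(1+py)\}$ form another basis of this space. In that basis, the matrix of the linear system is $H=\mathrm E\{\mathbf f(W)(1,-W)\}$. It is positive definite, so $z_*$ exists and is unique. Put

$$
\omega_*=\frac{p(1-l)^2}{2\pi g_*},\qquad u_*=\frac{(1-\pi)(1-\omega_*)}{1+p\nu_*/g_*}.\tag{C7}
$$

Call $(l,p)$ *admissible* if $\nu_*\in I$, $g_*>0$ and $\omega_*<1$.

**Lemma 5.** *Consider local minimizers of $Q$ on $\mathcal Y$ with $1-\xi_Y=o(\sqrt\psi)$. If $(\kappa_Y,\pi\psi_Y/\psi)$ converges to an admissible minimizer of $C$, then $z\to z_*$ and $u\to u_*$.*

**Proof.** Put $p_\psi=\pi\psi_Y/\psi$. We have

$$
\Delta_t:=M_{t+1}-M_t=\psi(\nu'-gM_t)+\frac{\psi\phi_Y}{\pi}(x_t-m_t).
$$

Let $F(y)$ be $\log y$ or $p_\psi^{-1}\log(1+p_\psi y)$, and let $f=F'$. Stationarity of $F(M_t)$ gives the exact identity

$$
-\frac{\phi_Y}{\pi}\mathrm E\{(x_t-m_t)f(M_t)\}
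=\mathrm E\{(\nu'-gM_t)f(M_t)\}+\mathrm E\,\frac{F(M_{t+1})-F(M_t)-f(M_t)\Delta_t}{\psi}.\tag{C8}
$$

Since $g\sqrt\psi\to0$, we have $\Delta_t/\sqrt\psi=\phi_YD_t/\pi+o(1)$ in $L^j$ for $j<\alpha$. For the two choices of $F$, the last fraction in (C8) is bounded in absolute value by $\Delta_t^2/(\psi M_tM_{t+1})$ and $p_\psi\Delta_t^2/(2\psi)$, respectively. Both are uniformly integrable. By Lemma 3, its expectation converges to the second term of (C6), with $p_\psi$ replaced by $p$ in $f$.

Let $\mathbf f_\psi$ denote $\mathbf f$ with $p_\psi$ in place of $p$. Taking linear combinations in (C8) gives

$$
-\frac{\phi_Y}{\pi}\mathrm E\{(x_t-m_t)\mathbf f_\psi(M_t)\}=H(z-z_*)+o(1+\|z\|).\tag{C9}
$$

Now vary $z$ at fixed $\kappa_Y$ and $\psi_Y$. By (B6), $\nabla_zm_t=\pi(1,-\psi\bar x_t/\pi)^\top/(1-\kappa_Y)$. Also by (B6), $\psi\bar x_t/\pi$ is an affine function of $M_t$, with deterministic slope tending to one and intercept tending to zero. Consequently

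$$
\nabla_zQ=-\frac{2\psi}{1-\kappa_Y}\,P_\psi\,\mathrm E\{(x_t-m_t)\mathbf f_\psi(M_t)\}
$$

for deterministic matrices $P_\psi$ tending to the identity. Differentiation under the expectation is valid because $m_t$ is bounded below and $x_t$ has finite variance.

The values of $z$ allowed in $\mathcal Y$ form a rectangle. By admissibility it eventually contains $z_*$. Local minimality then gives $(z-z_*)^\top\nabla_zQ\le0$. Together with (C9), this yields

$$
(z-z_*)^\top H(z-z_*)\le o(1+\|z\|)\,\|z-z_*\|.
$$

Hence $z\to z_*$. It follows that $\omega_Y\to\omega_*$ and $\psi_Y\mu_Y\to p\nu_*/g_*$, so $u\to u_*$. ∎

### C.3 The constraints

When $l>u_*$, define $S_*>1$ by

$$
S_*(S_*-1)=\frac{l-u_*}{(1-l)^2}.\tag{C10}
$$

**Lemma 6.** *Suppose that all minimizers of $C$ are admissible.*

*(a) If all satisfy $l>u_*$ and $s(1-l)^2S_*^2>u_*$, then every limit point has the form $\bar S=S_*$, $\bar r=(g_*/g_0)S_*/S$ for some minimizer.*

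*(b) If all satisfy $l<u_*$, then for $R$ close to one every pseudo-true value has equality in one of the constraints (6).*

**Proof.** (a) By Lemmas 4 and 5, minimizers of $Q$ over $\mathcal Y$ eventually satisfy (6) strictly and so belong to $\mathcal M$. The pseudo-true values are then minimizers over $\mathcal Y$. Apply Lemma 5 to them and pass to the limit in (5).

(b) Otherwise there is a sequence of pseudo-true values satisfying (6) strictly. They are interior to $\mathcal M$, and hence local minimizers on $\mathcal Y$. Along a subsequence, Lemmas 4 and 5 give $\kappa_Y-u\xi_Y\to l-u_*<0$, contradicting (6). ∎

## Appendix D. Proofs of the theorems

### D.1 Proof of Theorem 1

By (2) and (B2), $v/\mu\to(1+n)/(1-\omega)=1+n^+$. Taking the ratio of the last two equations in (3) shows that $\kappa_Y^0\to l_0$, where

$$
(1-\kappa)^2\{J(l_0)-J(\kappa)\}=\frac{s}{1+n^+}.\tag{D1}
$$

Since $1/(1+py)$ decreases in $y$, we have $n_p\le n<n^+$. Comparison with (C2) shows that $l-l_0$ is bounded below by a positive constant over all minimizers of $C$. Lemma 4 gives the first assertion of (i). The second follows from Lemma 1 and the continuity of $\mathsf m$.

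For (ii), Lemma 4 shows that no subsequence of $\vartheta^0$ is asymptotically optimal. Thus $Q(\vartheta^0)-Q(\vartheta)\ge2\delta$ for some $\delta>0$, all $R$ close to one and any pseudo-true value $\vartheta$. The divergence of $P_T$ from the fully observed model with parameter $\vartheta$ is non-negative. Hence, for fixed $R$,

$$
\mathrm{KL}(P_T\|P_T^Y)\ge\mathrm E\{\ell_T(\vartheta)-\ell_T(\vartheta^0)\}=\tfrac T2\{Q(\vartheta^0)-Q(\vartheta)\}+O(1).
$$

The last term accounts for the initial value, as in Appendix A. ∎

### D.2 Proof of Theorem 2

Here $a\to\infty$ with $\alpha$ fixed, and $\varepsilon=2s/\{a(1+\kappa)\}$. The variable $W/a$ converges in law to $1/\Gamma_\alpha$, together with each negative moment. In particular,

$$
a\,\mathrm EW^{-1}\to\alpha,\qquad a^2\,\mathrm EW^{-2}\to\alpha(\alpha+1).
$$

Take any minimizers $(l,p)$ of $C$. As $p>\pi$, we have $n_p\sim a/\alpha$. Using $J'(\kappa)=(1+\kappa)/(1-\kappa)^3$ in (C2) gives

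$$
J(l)-J(\kappa)\sim\frac{s\alpha}{a(1-\kappa)^2},\qquad
\frac{1-l}{1-\kappa}=1-\frac\alpha2\varepsilon+o(\varepsilon).\tag{D2}
$$

By Lemma 4, this proves the expansion of $\bar S_{\text{naive}}$. It also gives $A(l)=1+O(\varepsilon^2)$. The ratio of expectations in (C3) is $O(1/a)$, so $p\to\pi$.

Integration by parts shows that $W$ satisfies (B5) for the functions in (C6). The boundary terms vanish because $a>1$. Splitting $h_l$ into its two summands therefore gives

$$
(\nu_*,g_*)=A(l)\Big(\frac{1-l}{1-\kappa}\Big)^2(\nu,g_0)+s(1-l)^2B(l)\,(\nu_1,g_1),\tag{D3}
$$

where $\mathrm E\{(\nu_1-g_1W)f(W)+Wf'(W)/2\}=0$ for the same functions $f$.

Take $f(y)=a/y$ and $f(y)=a^2/\{y(y+1/p)\}$. The coefficients of the resulting system for $(\nu_1,ag_1)$ converge, and the limiting system is

$$
\alpha\nu_1-ag_1=\alpha/2,\qquad \alpha(\alpha+1)\nu_1-\alpha\,ag_1=\alpha(\alpha+1).
$$

It is non-singular, so $\nu_1\to1+\alpha/2$ and $ag_1\to\alpha(\alpha+1)/2$. Substitution in (D3) gives $\nu_*/\nu\to1$ and

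$$
g_*/g_0=1-\alpha\varepsilon+\omega\alpha(\alpha+1)\varepsilon+o(\varepsilon)=1+2(1+\omega)\varepsilon+o(\varepsilon).\tag{D4}
$$

Hence $\omega_*\to\omega$, and the minimizers are eventually admissible. As $\nu/g_0=a\omega$, (C7) gives

$$
u_*\sim\frac{s(1-\omega)}{a\omega}=\frac{s(\alpha-2)}{a}.
$$

Combining this with (D2), we obtain

$$
\frac{l-u_*}{(1-l)^2}=J(\kappa)+\frac{\{2+o(1)\}s}{a(1-\kappa)^2}>0.
$$

Since $J(\kappa)=S(S-1)$ and $2S-1=(1+\kappa)/(1-\kappa)$, (C10) gives $S_*/S=1+\varepsilon+o(\varepsilon)$. Finally $s(1-l)^2S_*^2\to s$ and $u_*\to0$. Lemma 6(a) and (D4) complete the proof. ∎

### D.3 Proof of Theorem 3

The law of $W$ does not depend on $\pi$, and $b=(1-\kappa)^2(1+n)$. As $\pi\to0$, we have $\min C\le C(1-\sqrt\pi,0)\to1$. On the other hand, $h_l\ge1$ implies

$$
C(l,p)\ge\mathrm E\{\log(1+pW)+(1+pW)^{-1}\}.
$$

The right side equals one at $p=0$ and is strictly increasing. Thus $p\to0$ and $n_p\to n$ along any minimizers. With $k=1-l$, (C2) gives $k^2\sim b\pi$. This proves the claim for $\bar S_{\text{naive}}$.

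It follows that $\pi A(l)\sim k/\{2(1+n)\}$ and $h_l(0)-1\sim k(2+n)/\{2(1+n)\}$. By (C3) and (B2),

$$
\frac pk\to\frac{1+(2+n)/n^+}{2(1+n)}=\frac{2-\omega}{2(n+\omega)}.
$$

The system (C6) converges to the non-singular system

$$
(\nu_*-b/2)\,\mathrm EW^{-1}=g_*,\qquad \nu_*=ng_*.
$$

By (B2), its solution is $(1+\omega)(\nu,g_0)$. Hence $\omega_*\sim p\omega(1+n)/(1+\omega)\to0$, and the minimizers are eventually admissible. Since $\pi=O(k^2)$, (C7) gives $1-u_*=\omega_*+pn+o(k)$. Therefore

$$
\frac{l-u_*}{k}\to\frac{(2-\omega)(n+\omega+2n\omega)}{2(1+\omega)(n+\omega)}-1
=\frac{\omega\{a(1-2\omega)-3\}}{2(1+\omega)(a+1)}=\chi.
$$

If $\chi>0$, (C10) gives $S_*^2\sim\chi/k$. Then $sk^2S_*^2\to\infty$, and Lemma 6(a) proves (i).

If $\chi<0$, Lemma 6(b) applies for all small $\pi$. Fix such a $\pi$ and a sequence $R\uparrow1$ defining $\bar S$. Pass to a subsequence on which $\kappa_Y\to l$ as in Lemma 4 and $u\to\bar u\in[0,1]$. Both constraints in (6) hold, one of them with equality. Together with (5), this gives

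$$
\bar S=\max\left\{1,\sqrt{\bar u/(sk^2)}\right\},\qquad l-\bar u=k^2\bar S(\bar S-1).
$$

Now let $\pi\to0$. Since $sk^2\to b$, the first equation shows that $\bar S$ is bounded. The second then gives $\bar u\to1$. Returning to the first proves (ii). ∎

### D.4 Proof of Theorem 4

By second-order equivalence, $x_t-m_t$ at $\vartheta^0$ is orthogonal to all square-integrable affine functions of past observations. The derivative $\dot m_t=\partial m_t/\partial\kappa_Y$ is such a function. This proves the claim for constant $w$.

In general, differentiating $m_{t+1}=\nu_Y+\xi_Yx_t-\kappa_Y(x_t-m_t)$ gives

$$
\sqrt\psi\,\dot m_t=-\sum_{i\ge1}\kappa_Y^{i-1}D_{t-i}.
$$

Lemma 3 applies to $\vartheta^0$ with $l=l_0$ and $\beta=0$. By (B6), $-\sqrt\psi\,\dot m_t$ equals the derivative of (B8) in $l$, up to $o(1)$ in $L^j$ for $j<\alpha$. By (CLT), the limiting conditional covariance of $D_t$ and $\sqrt\psi\,\dot m_t$ is therefore $-\tfrac12\pi W\partial_lh_l(W)$ at $l=l_0$. The product $w(M_t)D_t\sqrt\psi\,\dot m_t$ is uniformly integrable by (B1). Using (C1) and (D1), we obtain

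$$
\psi G_w\to\frac{\pi(1-\pi)}{(1+l_0)^2(1+n^+)}\,\mathrm E\{w(W)W(n^+-W)\}.
$$

Since $\mathrm E\{W(n^+-W)\}=0$, the last expectation equals

$$
\mathrm E\big[\{w(W)-w(n^+)\}\,W\,(n^+-W)\big].
$$

The integrand is non-negative. It is positive on an interval unless $w$ is constant. ∎
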